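\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\vertk}{\stackrel{{\cal D}}{\longrightarrow}}
\newcommand{\stk}{\stackrel{\mathbb{P}}{\longrightarrow}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\dd}{\,{\rm d}}

\title{Limit laws for the longest tour and the heaviest matching
of random points in a convex body}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take an even number $n$ of independent, identically distributed points in
$\RR^d$, $d\ge2$, and maximize the sum of interpoint distances over all perfect
matchings, or over all tours. We prove that both maxima are asymptotically normal
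around their means whenever the support of the distribution is a convex body. For
the uniform distribution on a convex body that is symmetric about the origin, we
also determine, in every dimension, by how much the maxima fall short of the
bounds obtained by routing each edge through the origin. If $d=2$, this deficit
converges in distribution without any normalization, to a weighted form of the
limit of Ajne's statistic. If $d=3$, it is asymptotic in probability to an
explicit multiple of $\log n$. If $d\ge4$, it is asymptotic in probability to
$n^{(d-3)/(d-1)}$ times an explicit integral and a constant that does not depend
on the body. The proofs treat the selection of nearly antipodal pairs as a
transport problem on the sphere.
\end{abstract}

\section{Introduction and statement of the main results}

Let $X_1,X_2,\ldots$ be independent random points in $\RR^d$, $d\ge2$, with common
distribution $\mu$. Throughout, $n\ge4$ is even. We study
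\[
L_n^{(1)}=\max_\pi\sum_{j=1}^{n/2}\|X_{\pi(2j-1)}-X_{\pi(2j)}\|,
\qquad
L_n^{(2)}=\max_\pi\sum_{j=1}^{n}\|X_{\pi(j)}-X_{\pi(j+1)}\|,
\]
where $\pi$ runs through the permutations of $1,\ldots,n$ and $\pi(n+1)=\pi(1)$.
These are the weight of the heaviest perfect matching and the length of the
longest tour. The upper index $k\in\{1,2\}$ is the number of edges at each point.

Much is known about the longest single edge, that is, the largest interpoint
distance. For uniform points, its limit law was found by Mayer and Molchanov
\cite{mm} in a ball, and by Schrempp \cite{sc} in a class of smoothly bounded sets
with a unique diameter. Henze \cite{he} treated the rotational ellipsoid
\begin{equation}\label{ellipsoid}
E=\{x\in\RR^3: x_1^2+x_2^2+x_3^2/a^2\le1\},\qquad 0<a<1,
\end{equation}
and Henze and Jammalamadaka \cite{hj} extended his result to ellipsoids of any
dimension whose largest semi-axis is multiple. In \cite{he,hj}, the loss in length
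of a nearly antipodal pair is quadratic in the angular error. The relevant pairs
are so rare that they do not overlap, and Poisson approximation applies.

Our starting point is this quadratic loss. We ask what it adds up to when
\emph{every} point needs a nearly antipodal partner, so that the pairs compete for
the points. This is the situation of $L_n^{(1)}$ and $L_n^{(2)}$ in a symmetric
body. The linear growth of the longest tour through uniform points in a square goes
back to Dyer, Frieze and McDiarmid \cite{dfm}. Fekete, Meijer, Rohe and Tietze
\cite{fmrt} bounded both maxima by routing all edges through one center, and found
this bound to be very accurate on random planar instances. Computing $L_n^{(2)}$ is
NP-hard for $d\ge3$, see \cite{bfj}. We know of no earlier limit theorem for either
maximum that goes beyond the linear term.

The first result needs no symmetry. Let the support $K$ of $\mu$ be a convex body,
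that is, compact and convex with interior points. By Kantorovich duality
\cite[Theorem~5.10]{vi}, and after averaging the two optimal potentials, there is a
$1$-Lipschitz function $\varphi$ on $K$ such that
\begin{equation}\label{potential}
\varphi(x)+\varphi(y)\ge\|x-y\|\quad(x,y\in K),\qquad
2\int\varphi\dd\mu=\max\E\|X-Y\|.
\end{equation}
The maximum is over all pairs $(X,Y)$ whose two marginals are $\mu$.

\begin{theorem}\label{thm-clt}
If the support of $\mu$ is a convex body, then
$\sigma^2=\operatorname{Var}\varphi(X_1)>0$ and
\[
\frac{L_n^{(k)}-\E L_n^{(k)}}{\sqrt n}\vertk{\rm N}(0,k^2\sigma^2),\qquad k=1,2,
\]
where $\vertk$ stands for convergence in distribution.
\end{theorem}

If $\mu$ is symmetric about the origin, the choice $Y=-X$ shows that one may take
$\varphi(x)=\|x\|$. The whole effect of the optimization is then contained in the
\emph{deficit}
\[
D_n^{(k)}=k\sum_{i=1}^n\|X_i\|-L_n^{(k)}\ge0 .
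\]
Let $\Sp$ be the unit sphere in $\RR^d$ and $\omega$ its surface measure. For our
main result we assume that
\begin{equation}\label{model}
X_i=R_i\,\rho(\Theta_i)\,\Theta_i ,
\end{equation}
where $(R_i,\Theta_i)$ are independent copies of a pair $(R,\Theta)$ with the
following properties.
\begin{enumerate}[label=(A\arabic*)]
\item $\Theta$ has a density $p$ with respect to $\omega$. Both $p$ and $\rho$ are
even, strictly positive Lipschitz functions on $\Sp$.
\item $R$ is independent of $\Theta$, $0<R\le1$, and $\E R^{-\tau}<\infty$ for some
$\tau>d/2$.
\end{enumerate}
Put $w=\E R^{-1}$. The uniform distribution on any convex body $K=-K$ is of this
form. In that case $\rho$ is the radial function of $K$,
$p=\rho^d/(d\operatorname{Vol}K)$, $R$ has the density $dr^{d-1}$, and $w=d/(d-1)$.

\begin{theorem}\label{thm-main}
Assume \eqref{model}, {\rm(A1)} and {\rm(A2)}, and let $k\in\{1,2\}$.
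\begin{enumerate}[label={\rm(\alph*)}]
\item Let $d=2$, and let $H_u$ be the half circle that starts at $u\in\Sp$ and runs
counterclockwise. Then
\[
D_n^{(k)}\vertk\frac{k}{8w}\int_{\Sp}\frac{\rho(u)}{p(u)}\,B(u)^2\,\omega({\rm d}u),
\]
where $B$ is a centered Gaussian process with
$\E B(u)B(v)=\PP(\Theta\in H_u\cap H_v)-\frac14$.
\item Let $d=3$. Then, in $L^1$,
\[
\frac{D_n^{(k)}}{\log n}\longrightarrow\frac{k}{16\pi w}\int_{\Sp}\rho\dd\omega .
\]
\item Let $d\ge4$. There is a constant $\beta_k\in(0,\infty)$, given by
\eqref{beta} and depending only on $k$, $d$ and the law of $R$, such that
\[
\frac{D_n^{(k)}}{n^{(d-3)/(d-1)}}\stk\beta_kI,\qquad
I=\frac12\int_{\Sp}\rho\,p^{(d-3)/(d-1)}\dd\omega .
\]
\end{enumerate}
\end{theorem}

For uniform points in the unit disk, the limit in (a) is $k\pi^2/4$ times the limit
of Ajne's statistic \cite{aj} for testing uniformity on the circle. Watson's formula
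\cite{wa} for the latter gives
\[
\PP\bigl(D_n^{(k)}>kt\bigr)\longrightarrow
\frac4\pi\sum_{j=0}^\infty\frac{(-1)^j}{2j+1}\,e^{-2(2j+1)^2t},\qquad t>0 .
\]
For uniform points in the ellipsoid \eqref{ellipsoid}, part (b) reads
\begin{equation}\label{ellconst}
\frac{D_n^{(k)}}{\log n}\longrightarrow
\frac k6\cdot\frac{a\operatorname{arcosh}(1/a)}{\sqrt{1-a^2}} .
\end{equation}

The proof of Theorem~\ref{thm-clt} joins the Efron--Stein argument of del Barrio and
Loubes \cite{dbl} for transport costs to the path rotations of P\'osa \cite{po}. The
three regimes in Theorem~\ref{thm-main} are those of two-sample matching \cite{akt}
in dimension $d-1$, since only the directions have to be matched. For (a) and (b) we
adapt the linearization proposed by Caracciolo, Lucibello, Parisi and Sicuro
\cite{clps} and made rigorous by Ambrosio, Stra and Trevisan \cite{ast} and by
Ambrosio and Glaudo \cite{ag}. A new feature is that the price of turning a point is
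proportional to its norm, which produces the factor $1/w$.

Part (c) is a law of Beardwood--Halton--Hammersley type \cite{bhh}. The closest
results are those of Barthe and Bordenave \cite{bb} and Goldman and Trevisan
\cite{gt} on two-sample problems. For nonuniform densities, their subadditivity
arguments give bounds rather than limits. We use a stationary problem instead, in
the spirit of Aldous and Steele \cite{as} and Huesmann and Sturm \cite{hs}. The upper
and lower bounds meet because the mean edge vector of a stationary solution can be
removed without increasing its cost.

Section~\ref{secproof} contains all proofs. In Section~\ref{secremarks} we draw two
consequences and list some questions that remain open.

\section{Proof of the main results}\label{secproof}

The letter $C$ denotes finite constants that do not depend on $n$ and may change
from line to line. A \emph{solution} is a perfect matching if $k=1$ and a tour if
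$k=2$.

\subsection{Asymptotic normality}

In this subsection, $\mu$ is as in Theorem~\ref{thm-clt}. Give an edge the cost
\[
c(x,y)=\varphi(x)+\varphi(y)-\|x-y\|\ge0 .
\]
This function is $2$-Lipschitz in each variable, and
$D_n=k\sum_{i\le n}\varphi(X_i)-L_n^{(k)}$ is the least total cost of a solution.

We first note that $D_n=o(n)$ almost surely. The empirical distributions of the two
halves of the sample tend to $\mu$. By \eqref{potential} and Birkhoff's theorem on
doubly stochastic matrices, the halves can therefore be matched into pairs
$(x_j,y_j)$ of total length $n\int\varphi\dd\mu-o(n)$. This settles $k=1$. Since $K$
is compact, the pairs can be ordered so that $\sum\|x_j-x_{j+1}\|=o(n)$, and the tour
$x_1,y_1,x_2,y_2,\ldots$ settles $k=2$.

\begin{lemma}[Replacing one point]\label{lem-replace}
Let $D_n'$ arise from $D_n$ by replacing $X_1$ with an independent copy $X'$. Then
$(D_n'-D_n)_+\stk0$.
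\end{lemma}

\begin{proof}
Fix an integer $s\ge2$ and put $\eta=s^{-2}$. Take an optimal solution for
$X_1,\ldots,X_n$, and call a point good if each of its edges costs at most $\eta$.
Only $o(n)$ points are not good. Since $\mu$ has support $K$, there is $c_s>0$ such
that, with probability tending to one, every ball of radius $\eta$ with center in $K$
contains at least $c_sn$ good points. We work on this event. Let $y^*$ be a neighbor
of a good point within distance $\eta$ of $X'$. Then $c(X',y^*)\le3\eta$.

Delete $X_1$. This leaves one unmatched point if $k=1$, and a path with two ends if
$k=2$. We move these loose ends towards $y^*$, one after the other. Let
$z_0,\ldots,z_s$ be equally spaced on the segment from the loose end to $y^*$.
Convexity of the norm and $c(z_{j+1},y)\ge0$ give, for all $y\in K$,
\begin{equation}\label{second}
c(z_{j-1},y)\le2c(z_j,y)+\varphi(z_{j-1})-2\varphi(z_j)+\varphi(z_{j+1}).
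\end{equation}
For $j=1,\ldots,s-1$, suppose that the loose end $e$ is within $\eta$ of $z_{j-1}$.
Choose a good point $v$ within $\eta$ of $z_j$ whose edges have not been altered so
far. If $k=1$, let $y$ be its partner. If $k=2$, let $y$ be its neighbor on the side
of the path away from $e$. Replace the edge $yv$ by $ye$. The result is again a
matching or a path, now with the loose end $v$. By \eqref{second},
\[
c(e,y)\le8\eta+\varphi(z_{j-1})-2\varphi(z_j)+\varphi(z_{j+1}).
\]
The second differences telescope, so all steps together cost at most
$8s\eta+2\operatorname{diam}(K)/s$. The loose end is now within
$\eta+\operatorname{diam}(K)/s$ of $y^*$. Joining the loose ends to $X'$ yields
$D_n'\le D_n+C/s$, with $C$ independent of $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-clt}]
We have $|D_n'-D_n|\le C$. Hence the Efron--Stein inequality and
Lemma~\ref{lem-replace} give
$\operatorname{Var}D_n\le n\,\E(D_n'-D_n)_+^2=o(n)$. The limit law now follows from
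the central limit theorem for $\sum\varphi(X_i)$. If $\sigma^2=0$, then $\varphi$ is
constant on $K$, and \eqref{potential} forces $\|X-Y\|=\operatorname{diam}(K)$ almost
surely for an optimal pair. This is impossible, because $X$ is an interior point of
$K$ with positive probability.
\end{proof}

\subsection{Local geometry}

From now on the assumptions of Theorem~\ref{thm-main} hold. Put $m=d-1$ and
\[
a_n=1\quad(m=1),\qquad a_n=\log n\quad(m=2),\qquad a_n=n^{1-2/m}\quad(m\ge3).
\]
The cost of an edge is $c(x,y)=\|x\|+\|y\|-\|x-y\|$, so that $D_n^{(k)}$ is the least
cost of a solution. A tour is the union of two perfect matchings, and therefore
\begin{equation}\label{twice}
D_n^{(1)}\le\tfrac12D_n^{(2)} .
\end{equation}
The next lemma is an exact version of the angular part of \cite[Lemma~2.1]{he}.

\begin{lemma}[Cost of a pair]\label{lem-pair}
Let $x=r\theta$ and $y=r'\theta'$, where $r,r'>0$ and $\theta,\theta'\in\Sp$. Then
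\begin{equation}\label{meet}
c(x,y)=\min_{u\in\Sp}\Bigl(\frac r2\|\theta-u\|^2+\frac{r'}2\|\theta'+u\|^2\Bigr),
\end{equation}
\begin{equation}\label{harm}
\frac{\|\theta+\theta'\|^2}{2(1/r+1/r')}\le c(x,y)\le
\frac{\|\theta+\theta'\|^2}{2(1/r+1/r')}\Bigl(1+\frac{\|\theta+\theta'\|^2}4\Bigr).
\end{equation}
Moreover, every odd continuous function $g$ on $\Sp$ satisfies
\begin{equation}\label{dual}
D_n^{(1)}\ge\sum_{i=1}^n\min_{u\in\Sp}
\Bigl(g(u)+\frac{\|X_i\|}2\|\Theta_i-u\|^2\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
The bracket in \eqref{meet} equals $r+r'-(x-y)\cdot u$, which proves \eqref{meet}.
With $c=c(x,y)$ we have
$c\,(2(r+r')-c)=(r+r')^2-\|x-y\|^2=rr'\|\theta+\theta'\|^2$. Thus $c$ is the left-hand
side of \eqref{harm} times $(1-z/2)^{-1}$, where $z=c/(r+r')\in[0,1]$. This factor
lies between $1$ and $1+z$, and the same identity gives
$z\le\|\theta+\theta'\|^2/4$. For \eqref{dual}, add $g(u)+g(-u)=0$ in \eqref{meet} and
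sum over the pairs of a matching.
\end{proof}

\subsection{Rounding and transport}

By \eqref{meet}, matching the points amounts to moving their directions until they
form a symmetric set. We now show that each direction may instead be spread out into
a probability measure.

The closed upper hemisphere $\Sp_+$ is a bi-Lipschitz image of $[0,1]^m$. Composition
with Hilbert's curve gives a surjection $\chi_0:[0,1]\to\Sp_+$ that is H\"older
continuous of order $1/m$ and maps Lebesgue measure to a measure whose density $j_0$
is bounded above and below. Ordering points along this curve and its reflection, and
using H\"older's inequality, we see that for $m\ge2$ any $s$ points of $\Sp$ have a
cyclic order with
\begin{equation}\label{curve}
\sum_{j=1}^s\|\theta_j-\theta_{j+1}\|^2\le Cs^{1-2/m}.
\end{equation}

\begin{lemma}[Rounding]\label{lem-round}
Let $N$ be even and $x_i=r_i\theta_i$, $1\le i\le N$, where $0<r_i\le r_0$ and
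repetitions are allowed. Let $\nu_1,\ldots,\nu_N$ be probability measures on $\Sp$
whose sum has an even density $f\ge c_0N$, where $c_0>0$. Put
\[
T=\sum_{i=1}^N\frac{r_i}2\int\|\theta_i-u\|^2\,\nu_i({\rm d}u).
\]
Then there are a cyclic order of the $x_i$ of cost at most
$2(\sqrt T+CN^{1/2-1/m})^2$ and a perfect matching of cost at most half this bound.
The constant depends only on $m$, $r_0$ and $c_0$.
\end{lemma}

\begin{proof}
The measure on $[0,1]$ with density $(f/j_0)\circ\chi_0$ has mass $N/2$. Cut $[0,1]$
into $N/2$ consecutive intervals of mass one. Each has length at most $C/N$. Their
images are probability densities that add up to $f$ on $\Sp_+$. The $j$th is supported
within $CN^{-1/m}$ of a point $v_j$, and $\|v_j-v_{j+1}\|\le CN^{-1/m}$. List first
$(-1)^{j-1}v_j$ for $j=1,\ldots,N/2$, and then $(-1)^jv_j$ for $j=N/2,\ldots,1$. The
resulting points $u_1,\ldots,u_N$ satisfy $\|u_j+u_{j+1}\|\le CN^{-1/m}$ cyclically.
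Since $f$ is even, we obtain $f=f_1+\dots+f_N$, where $f_j$ is a probability density
supported within $CN^{-1/m}$ of $u_j$.

The matrix $\pi_{ij}=\int(f_j/f)\dd\nu_i$ is doubly stochastic. By Minkowski's
inequality,
\[
\sum_{i,j}\pi_{ij}\frac{r_i}2\|\theta_i-u_j\|^2\le(\sqrt T+CN^{1/2-1/m})^2 .
\]
By Birkhoff's theorem we can relabel the $x_i$ so that
$\sum_jr_j\|\theta_j-u_j\|^2/2$ obeys the same bound. Estimate $c(x_j,x_{j+1})$ by
taking $u=u_j$ in \eqref{meet}, and use Minkowski's inequality once more. For the
matching, take the cheaper of the two sets of alternate edges.
\end{proof}

We need two standard transport estimates. For measures of equal mass on $\Sp$, let
$W_2^2$ be the least integral of $\|u-v\|^2$ over their couplings. Define the
Hilbert seminorm
\[
\|h\|_{-1}=\sup\Bigl\{\int\psi h\dd\omega:\ \psi\text{ smooth},\
\int\psi\dd\omega=0,\ \int\|\nabla\psi\|^2\dd\omega\le1\Bigr\}.
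\]
Peyre's inequality \cite{pe} implies that densities $f_0\ge0$ and $f_1>0$ of equal
mass satisfy
\begin{equation}\label{peyre}
W_2^2(f_0,f_1)\le\frac{4}{\inf f_1}\,\|f_0-f_1\|_{-1}^2 .
\end{equation}

Next, let $f_0,f_1$ be smooth and positive, with $f_0-f_1=\operatorname{div}J$ for a
smooth vector field $J$. Following Moser \cite{mo}, put $f_t=(1-t)f_0+tf_1$ and let
$\Psi_t$ be the flow of $J/f_t$. By the continuity equation, $\Psi_t$ maps $f_0$ to
$f_t$. It moves no point further than $s=\sup\|J\|/(f_0\wedge f_1)$. Hence
$\rho(u)\le(1+Cs)\rho(\Psi_tu)$, and Jensen's inequality along each trajectory gives
\begin{equation}\label{moser}
\int\rho(u)\|\Psi_1u-u\|^2f_0(u)\,\omega({\rm d}u)
\le(1+Cs)\int\frac{\rho\,\|J\|^2}{f_0\wedge f_1}\dd\omega .
\end{equation}

Finally, fix a smooth even function $\vartheta\ge0$ on $\RR$ that vanishes outside
$[-1,1]$ and equals one near $0$. Write $\alpha=\alpha(\theta,u)$ for the angle between
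$\theta$ and $u$. For small $\delta>0$, let $\kappa_\delta(\theta,\cdot)$ be the
probability density proportional to $\vartheta(\alpha/\delta)$.

\subsection{Linearization in dimensions two and three}

Let $m\in\{1,2\}$, and put
\[
b=\frac{\rho}{wp},\qquad\lambda=e^{\sqrt{\log n}},\qquad\delta=(\lambda/n)^{1/m}.
\]
Let $G(\theta,\cdot)$ be the odd solution of the Poisson equation
\[
-\Delta G(\theta,\cdot)=\tfrac12\bigl(\kappa_\delta(\theta,\cdot)
-\kappa_\delta(-\theta,\cdot)\bigr)
\]
on $\Sp$. Derivatives always act on the second variable. The function $G$ is smooth,
depends only on $\alpha$, and is odd in each variable. For
$\delta\le\alpha\le\pi-\delta$, the divergence theorem on a cap gives
\begin{equation}\label{gauss}
\|\nabla G\|=\frac14\quad(m=1),\qquad\|\nabla G\|=\frac1{4\pi\sin\alpha}\quad(m=2).
\end{equation}
For $\alpha<\delta$ these values are multiplied by the $\kappa_\delta$-mass of the cap
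of radius $\alpha$, which is at most $C(\alpha/\delta)^m$. It follows that
\begin{equation}\label{Gbounds}
\|\nabla G\|\le C(\delta+\sin\alpha)^{1-m},\qquad\|\nabla^2G\|\le C\delta^{-m},\qquad
\int\|\nabla^2G\|^2\dd\omega\le C\delta^{-m}.
\end{equation}
If $m=2$ and $\psi$ is even and Lipschitz, integration of \eqref{gauss} yields,
uniformly in $\theta$,
\begin{equation}\label{logs}
G(\theta,\theta)=\frac{\log(1/\delta)}{4\pi}+O(1),\qquad
\int\psi\,\|\nabla G(\theta,\cdot)\|^2\dd\omega
=\psi(\theta)\frac{\log(1/\delta)}{4\pi}+O(1).
\end{equation}
Define
\[
F=\sum_{i=1}^nG(\Theta_i,\cdot),\qquad A_n=\frac1{2n}\int b\,\|\nabla F\|^2\dd\omega .
\]
The summands of $F$ are centered, because $p$ is even. Thus
\begin{equation}\label{meanA}
\E A_n=\frac12\,\E\int b\,\|\nabla G(\Theta,\cdot)\|^2\dd\omega=O(a_n).
\end{equation}

With probability $1-O(n^{-3})$,
\begin{equation}\label{bern}
\sup\|\nabla F\|\le\sqrt n\,\log^2n,\qquad\sup\|\nabla^2F\|\le n\lambda^{-1/3}.
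\end{equation}
Indeed, by \eqref{Gbounds} and Bernstein's inequality, half of these bounds are
exceeded at a given point with a probability smaller than any power of $1/n$. The
derivatives of $F$ up to order three are bounded by a power of $n$, so a union bound
over a net of polynomial size proves \eqref{bern}. The same argument applies to
$\sum b(\Theta_i)G(\Theta_i,\cdot)$.

\begin{lemma}[Upper bound]\label{lem-upper}
$\E\bigl(\frac12D_n^{(2)}-A_n\bigr)_+=o(a_n)$.
\end{lemma}

\begin{proof}
Fix an integer $\ell$, on which constants may depend. Put $s_j=j/\ell$, and assign the
index $i$ to class $j$ if $s_{j-1}<R_i\le s_j$. Let $q_j$ be the probability of class
$j$, and ignore classes with $q_j=0$. Put
\[
w_\ell=\sum_j\frac{q_j}{s_j},\qquad t_j=\frac{q_j}{s_jw_\ell},\qquad
f_j=\sum_{i\text{ in class }j}\kappa_\delta(\Theta_i,\cdot).
\]
As in the proof of \eqref{bern}, $\sup|f_j-nq_jp|\le n\lambda^{-1/3}$ for all $j$ with
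probability $1-O(n^{-3})$. Since $D_n^{(2)}\le Cn$, we may restrict attention to the
event on which these bounds and \eqref{bern} hold. We move the directions of each class
in two steps.

In the first step, the unit masses at the directions of class $j$ are moved to $f_j$.
We claim that this is possible at an expected quadratic cost of $o(a_n)$. For $m=1$,
the cost is at most $n\delta^2=o(1)$. For $m=2$, first spread each mass with
$\kappa_{\delta_0}$, where $\delta_0=n^{-1/2}$. This costs at most $1$. We have
$\kappa_{\delta_0}(\theta,\cdot)-\kappa_\delta(\theta,\cdot)
=\operatorname{div}V(\theta,\cdot)$ for a radial field $V$ that vanishes for
$\alpha>\delta$ and satisfies $\|V\|\le C/(\delta_0+\alpha)$. Thus
$\int\|V\|^2\dd\omega\le C\log\lambda$. By rotational symmetry,
$\int V(\theta,u)\,\omega({\rm d}\theta)=0$. As $p$ is Lipschitz, this gives
$\|\E V(\Theta,u)\|\le C\delta^2$. Since
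$\|\operatorname{div}J\|_{-1}\le\|J\|_{L^2}$, inequality \eqref{peyre} bounds the
remaining expected cost by
\[
\frac Cn\,(n\log\lambda+n^2\delta^4)=O(\sqrt{\log n}),
\]
which proves the claim.

In the second step, $f_j$ is moved to $f_j+t_j\Delta F$. We have $\sum t_j=1$, and
$-\Delta F$ is the odd part of $\sum f_j$. Hence the new densities have an even sum.
Both $f_j$ and $f_j+t_j\Delta F$ equal $(1+o(1))nq_jp$ uniformly. Apply \eqref{moser}
with $J=-t_j\nabla F$, for which $s=o(1)$. With the weight $s_j\rho/2$ on class $j$,
the cost of the second step is at most
\[
(1+o(1))\sum_j\frac{s_jt_j^2}{2nq_j}\int\frac\rho p\,\|\nabla F\|^2\dd\omega
=(1+o(1))\frac w{w_\ell}A_n .
\]

Composing the two steps defines measures $\nu_i$ as in Lemma~\ref{lem-round}. Since
$\sqrt\rho$ is Lipschitz,
\[
\sqrt{\rho(\theta)}\,\|\theta-v\|\le C\|\theta-u\|+\sqrt{\rho(u)}\,\|u-v\|,
\qquad\theta,u,v\in\Sp .
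\]
Minkowski's inequality and Lemma~\ref{lem-round} therefore give
\[
\bigl(\tfrac12D_n^{(2)}\bigr)^{1/2}\le(1+o(1))(wA_n/w_\ell)^{1/2}+Y_n,
\qquad\E Y_n^2=o(a_n).
\]
By \eqref{meanA} and the Cauchy--Schwarz inequality, the expectation in the lemma is at
most $(w/w_\ell-1)\E A_n+o(a_n)$. Finally, $w_\ell\to w$ as $\ell\to\infty$.
\end{proof}

The opposite bound is needed only in expectation. It comes from \eqref{dual} with a
random function $g$.

\begin{lemma}[Lower bound]\label{lem-lower}
$\E D_n^{(1)}\ge\E A_n-o(a_n)$.
\end{lemma}

\begin{proof}
If $m=2$, put $\Gamma(\theta,u)=b(\theta)G(\theta,u)$. If $m=1$, let $\partial$ be the
counterclockwise derivative, and let $\Gamma(\theta,\cdot)$ be the odd primitive of the
odd function $b\,\partial G(\theta,\cdot)$. In both cases $\Gamma$ is odd in each
variable, $\nabla\Gamma(\theta,\theta)=0$, and
\begin{equation}\label{Gamma}
\E\Gamma(\Theta,\Theta)=2\E A_n+o(a_n),\qquad
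\E\int b^{-1}\|\nabla\Gamma(\Theta,\cdot)\|^2\dd\omega=2\E A_n+o(a_n).
\end{equation}
For $m=2$ this follows from \eqref{logs} and \eqref{meanA}. For $m=1$ the second
relation is \eqref{meanA}, and the first follows from
\[
\Gamma(\theta,\theta)=-\int\Gamma(\theta,\cdot)\,\Delta G(\theta,\cdot)\dd\omega+O(\delta)
=\int b\,(\partial G(\theta,\cdot))^2\dd\omega+O(\delta).
\]

Put $g=n^{-1}\sum_j\Gamma(\Theta_j,\cdot)$ and $\eta=\lambda^{-1/6}$. By \eqref{bern} and
its weighted version, with probability $1-O(n^{-3})$ we have, for all $\theta$ and $u$,
\begin{align*}
g(u)&\ge g(\theta)-\|\nabla g(\theta)\|\,\|u-\theta\|-C\eta^2\|u-\theta\|^2,\\
g(u)&\ge g(\theta)-Cn^{-1/2}(\log n)^2\,\|u-\theta\|.
\end{align*}
In \eqref{dual}, use the first inequality if $R_i\ge\eta$ and the second otherwise.
Minimizing over $\|u-\Theta_i\|$ gives
\[
D_n^{(1)}\ge\sum_ig(\Theta_i)-(1+C\eta)\sum_i\frac{\|\nabla g(\Theta_i)\|^2}{2\|X_i\|}
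-\frac{C\log^4n}n\sum_i\frac{\mathbf 1\{R_i<\eta\}}{R_i}.
\]
The exceptional event is negligible, because $D_n^{(1)}\ge0$ and $|g|\le C\log n$. By
(A2), the last term has expectation at most $C\eta^{\tau-1}\log^4n=o(1)$. In the first
two sums, the mixed terms have mean zero by oddness. Hence
\[
\E\sum_ig(\Theta_i)=\E\Gamma(\Theta,\Theta),\qquad
\E\sum_i\frac{\|\nabla g(\Theta_i)\|^2}{\|X_i\|}
=\frac{n-1}n\,\E\int\frac{wp}\rho\,\|\nabla\Gamma(\Theta,\cdot)\|^2\dd\omega ,
\]
and \eqref{Gamma} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}{\rm(a)} and {\rm(b)}]
Lemmas~\ref{lem-upper} and~\ref{lem-lower}, inequality \eqref{twice} and the identity
$|z|=2z_+-z$ give
\[
\E\bigl|D_n^{(k)}-kA_n\bigr|=o(a_n),\qquad k=1,2 .
\]

Let $m=1$, and let $N_n(u)$ be the number of $i\le n$ with $\Theta_i\in H_u$. By
\eqref{gauss}, $\partial G(\theta,u)=\frac12(\mathbf 1\{\theta\in H_u\}-\frac12)$ unless
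$u$ is within angle $\delta$ of $\pm\theta$. Both sides are bounded, and centered at
$\theta=\Theta$. Therefore
\[
\frac1n\,\E\int\Bigl(\partial F-\frac12\Bigl(N_n-\frac n2\Bigr)\Bigr)^2\dd\omega\le C\delta .
\]
The central limit theorem in $L^2(\omega)$ gives $(N_n-n/2)/\sqrt n\vertk B$. Thus
$A_n\vertk\frac18\int bB^2\dd\omega$, which is (a).

Let $m=2$. Then $A_n=(2n)^{-1}\sum_{i,j}H(\Theta_i,\Theta_j)$, where
$H(\theta,\theta')=\int b\,\nabla G(\theta,\cdot)\cdot\nabla G(\theta',\cdot)\dd\omega$.
This kernel is odd in each variable. By \eqref{Gbounds}, it is bounded in absolute
value by $C(1+|\log\sin\alpha(\theta,\theta')|)$, which is square integrable. The terms
with $i\ne j$ thus contribute a quantity with bounded second moment. By \eqref{logs}
and $\log(1/\delta)\sim\frac12\log n$, the contribution of the diagonal, divided by
$\log n$, converges in $L^1$ to
$\E b(\Theta)/(16\pi)=(16\pi w)^{-1}\int\rho\dd\omega$.
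\end{proof}

\subsection{The stationary problem}

For the rest of this section, $m\ge3$. The deficit is now generated at the scale of the
spacing between directions, so rounding is no longer negligible.

Let $\Pi^+$ and $\Pi^-$ be independent Poisson processes of unit intensity in $\RR^m$.
Each point $x$ carries an independent mark $R_x$ distributed like $R$. A
\emph{$k$-configuration} is a random simple graph on these marked points, possibly
involving additional randomness, with three properties: its law is translation
invariant, every edge $(x,y)$ joins some $x\in\Pi^+$ to some $y\in\Pi^-$, and it is
$k$-regular without cycles.

For a translation invariant function $\psi$ of an edge, let $\langle\psi\rangle$ be the
expected sum of $\psi$ over the edges with $x\in[0,1]^m$. By the mass transport
principle, the value is the same if the edge is located by $y$, or by any other point
that moves along with translations. Put
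\begin{equation}\label{beta}
c_*(x,y)=\frac{\|x-y\|^2}{2(1/R_x+1/R_y)},\qquad\beta_k=\inf\,\langle c_*\rangle ,
\end{equation}
where the infimum is over all $k$-configurations.

We have $c_*(x,y)\ge R_xR_y\|x-y\|^2/4$. Since $\E R^{-m/2}<\infty$, only finitely many
$y\in\Pi^-$ satisfy $R_y\|x-y\|^2\le1$. So the cheapest possible edge at a point has
positive cost, and $\beta_k>0$. Finiteness is shown in Lemma~\ref{lem-local}.

Put $q_0=2\tau/(\tau+1)$. Then $q_0>2m/(m+2)>1$, and Young's inequality gives
$\|x-y\|^{q_0}\le2c_*(x,y)+(1/R_x+1/R_y)^\tau$. Therefore
\begin{equation}\label{moment}
\langle c_*\rangle<\infty\quad\text{implies}\quad\langle\|x-y\|^{q_0}\rangle<\infty .
\end{equation}

\begin{lemma}[Removal of the drift]\label{lem-drift}
If $\beta_k<\infty$ and $\varepsilon>0$, there is an ergodic $k$-configuration with
$\langle c_*\rangle\le\beta_k+\varepsilon$ and $\langle x-y\rangle=0$.
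\end{lemma}

\begin{proof}
The law of the marked Poisson processes is ergodic. Hence almost every ergodic
component of a $k$-configuration is a $k$-configuration, and we can choose an ergodic
one with $\langle c_*\rangle\le\beta_k+\varepsilon$. Put $\xi=\langle x-y\rangle$ and
$\zeta=\xi/(2kw)$. Move each $x\in\Pi^+$ to $x-\zeta/R_x$ and each $y\in\Pi^-$ to
$y+\zeta/R_y$, keeping all marks and edges. Translations that depend only on the mark
preserve the law of a marked homogeneous Poisson process. The result is thus an ergodic
$k$-configuration. Its edge vectors are $x-y-(1/R_x+1/R_y)\zeta$. Since
$\langle1/R_x+1/R_y\rangle=2kw$, their mean is zero, and the new cost is
\[
\langle c_*\rangle-\zeta\cdot\xi+kw\|\zeta\|^2
=\langle c_*\rangle-\frac{\|\xi\|^2}{4kw}.\qedhere
\]
\end{proof}

\subsection{Repairing a partial solution}

A \emph{partial solution} is a graph on $X_1,\ldots,X_n$ without cycles and with degrees
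at most $k$. A point of degree $j$ has $k-j$ \emph{stubs}, which inherit its direction.
The total number $N$ of stubs is even.

\begin{lemma}[Repair]\label{lem-repair}
Consider a partial solution of cost $T_0$ with $N>0$ stubs. Let $h$ be the sum of
$\kappa_\delta(\theta,\cdot)$ over the directions of the stubs, for any small $\delta$.
If $f$ is even, $f\ge c_0N$ and $\int f\dd\omega=N$, then
\[
D_n^{(k)}\le T_0+C\bigl(N\delta^2+N^{-1}\|h-f\|_{-1}^2+N^{1-2/m}\bigr),
\]
where $C$ depends only on $m$, $c_0$ and $\max\rho$.
\end{lemma}

\begin{proof}
Denote the bracket by $Z$. Move the stubs first to $h$ and then, by \eqref{peyre}, to
$f$. Lemma~\ref{lem-round}, with all radii equal to one, and \eqref{harm} give a pairing
of the stubs with $\sum\|\theta+\theta'\|^2\le CZ$. By \eqref{harm}, the true cost of
these new edges is at most $CZ$. This proves the case $k=1$.

If $k=2$, we obtain a union of $s\le N/2$ cycles, where loops and double edges count as
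cycles. Each contains a new edge $y_jy_j'$. Number the cycles so that the directions of
the $y_j$ satisfy \eqref{curve}, and replace the edges $y_jy_j'$ by $y_j'y_{j+1}$,
cyclically in $j$. This produces a tour. By the triangle inequality and \eqref{harm},
the inserted edges cost at most $C(Z+s^{1-2/m})\le CZ$.
\end{proof}

The function $p_\delta=\E\kappa_\delta(\Theta,\cdot)$ is an even probability density with
$p_\delta\ge\min p$. Sobolev's inequality gives
\begin{equation}\label{sobolev}
\|\kappa_\delta(\theta,\cdot)\|_{-1}^2
\le C\|\kappa_\delta(\theta,\cdot)\|_{L^{2m/(m+2)}}^2\le C\delta^{2-m}.
\end{equation}
Apply Lemma~\ref{lem-repair} to the empty graph, with $\delta=n^{-1/m}$ and
$f=knp_\delta$. By independence, $\E\|h-f\|_{-1}^2\le Cn\delta^{2-m}$, and hence
\begin{equation}\label{apriori}
\E D_n^{(k)}\le Ca_n .
\end{equation}

\subsection{Localization}

Fix a small $\varepsilon>0$. From here on, constants do not depend on $\varepsilon$
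unless they are written $C_\varepsilon$.

There are finitely many disjoint closed \emph{patches} $U$ in the open upper hemisphere,
each of diameter at most $\varepsilon$, with the following properties. The sets $\pm U$
together have $p$-mass at least $1-\varepsilon$. For each $U$ there are numbers
$\rho_U,p_U$, a cube $Q\subset\RR^m$ and a homeomorphism $\Phi:Q\to U$ that maps Lebesgue
measure to $p\dd\omega$, such that on $U$, and for distinct $x,y\in Q$,
\[
\frac\rho{\rho_U},\quad\frac p{p_U},\quad p_U^{1/m}\,\frac{\|\Phi(x)-\Phi(y)\|}{\|x-y\|}
\quad\text{lie in }[1-\varepsilon,1+\varepsilon].
\]
To see this, project a tangent cube of side $s$ onto the sphere. In this chart,
$p\dd\omega$ has a positive Lipschitz density. The successive conditional distribution
functions make it uniform. After rescaling to the unit cube, this map differs from the
identity by a map with Lipschitz constant $O(s)$. Thus all sufficiently small projected
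cubes are admissible, and Vitali's covering theorem provides the patches.

Given $t>0$, put $\Lambda=t^{1/m}$. We represent a sample point with $\Theta_i\in U$ by
the plus point $\Lambda\Phi^{-1}(\Theta_i)$, and one with $\Theta_i\in-U$ by the minus
point $\Lambda\Phi^{-1}(-\Theta_i)$. The mark is $R_i$. These \emph{flat} points lie in
the cube $\Lambda Q$ of volume $t|Q|$. By \eqref{harm}, the edges between $U$ and $-U$
satisfy
\begin{equation}\label{scale}
c=(1+O(\varepsilon))\,\rho_U(p_Ut)^{-2/m}c_*,\qquad\text{and}\qquad
\sum_U\rho_Up_U^{-2/m}|Q|=(1+O(\varepsilon))I .
\end{equation}

\begin{lemma}[Local limit]\label{lem-local}
We have $\beta_k<\infty$, and $\PP(D_n^{(k)}\le\gamma Ia_n)\to0$ for every
$\gamma<\beta_k$.
\end{lemma}

\begin{proof}
Suppose that $\gamma<\infty$ and that $\PP(D_n^{(k)}\le\gamma Ia_n)$ is bounded away from
zero along a subsequence. We show that $\beta_k\le\gamma$. In view of \eqref{apriori},
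this proves both assertions.

Take $t=n$. For each patch, the edges of an optimal solution between $U$ and $-U$ form a
graph on the flat points. By \eqref{scale}, there are a patch $U$ and a further
subsequence along which the following event has probability bounded away from zero:
$D_n^{(k)}\le\gamma Ia_n$, and the flat graph of $U$ has $c_*$-cost at most
$(1+C\varepsilon)\gamma n|Q|$. Condition on this event, and move an independent uniform
point of $\Lambda Q$ to the origin.

The marked vertices converge in distribution to $(\Pi^+,\Pi^-)$. Indeed, without the
conditioning, the spatial average of any bounded function of the points in a bounded
window converges in probability to its Poisson expectation. This remains true after
conditioning on events whose probabilities are bounded away from zero.

Let $s>1$. By \eqref{harm}, an edge with $\|\theta+\theta'\|>sn^{-1/m}$ and both marks at
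least $1/s$ costs at least $sn^{-2/m}/C$. So the optimal solution has at most
\[
C\gamma n/s+k\,\#\{i\le n:R_i<1/s\}
\]
edges with $\|\theta+\theta'\|>sn^{-1/m}$. Every other edge at a point of $\pm U$ belongs
to the flat graph and has flat length at most $Cs$, unless that point is one of the
$o_{\PP}(n)$ points within $sn^{-1/m}$ of the boundary of $\pm U$. Consider the
probability that a given bounded window contains a vertex with a missing edge, or with
an edge longer than $Cs$. By the above, it tends to zero as $n\to\infty$ and then
$s\to\infty$.

Hence the vertices, marked in addition with the vectors to their neighbors, converge in
distribution along a subsequence, and the limit is a $k$-regular graph. It is
stationary, because the origin was uniform in a growing cube. A cycle in the limit would
force cycles of a fixed length in the optimal solutions, so there is none. The limit is
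thus a $k$-configuration. By Fatou's lemma,
$\langle c_*\rangle\le(1+C\varepsilon)\gamma$. Now let $\varepsilon\downarrow0$.
\end{proof}

\subsection{Completion of the proof of Theorem~\ref{thm-main}}

It remains to prove the upper bound in (c). We plant the configuration of
Lemma~\ref{lem-drift} in each patch, thin it out near the boundary, and repair the
result with a small reserve of points.

\smallskip
\emph{The partial solution.}
Put $t=(1-2\varepsilon)n$, and let $N_0$ be an independent Poisson variable with mean
$t$. Call $X_1,\ldots,X_{N_0}$ the Poisson sample and $X_{N_0+1},\ldots,X_n$ the reserve.
With probability tending to one, $\varepsilon n\le n-N_0\le3\varepsilon n$.

In each patch, the flat points of the Poisson sample are distributed like the restriction
of $(\Pi^+,\Pi^-)$ to $\Lambda Q$. On an enlarged probability space, we extend them to a
copy of the configuration of Lemma~\ref{lem-drift}. Choose a smooth function
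$\chi:\RR^m\to[0,1]$ with support in the interior of $Q$ and
$\int_Q(1-\chi)\le\varepsilon|Q|$. For a vertex $x$ and an edge $e=(x,y)$, put
\[
\chi_x=\chi(x/\Lambda),\qquad\chi_e=\chi_x\wedge\chi_y .
\]
Keep the edges independently with probabilities $\chi_e$, and let $K_e$ indicate that $e$
is kept. The kept edges of all patches form a partial solution. By the ergodic theorem
and \eqref{scale}, its cost satisfies
\begin{equation}\label{T0}
T_0\le(1+C\varepsilon)(\beta_k+\varepsilon)Ia_n
\end{equation}
with probability tending to one.

\smallskip
\emph{The stubs.}
Put $\chi_x=0$ for sample points outside all sets $\pm U$. The number of stubs at a point
$x$ of the Poisson sample is
\begin{equation}\label{stubs}
k(1-\chi_x)+\sum_{e\ni x}(\chi_x-\chi_e)+\sum_{e\ni x}(\chi_e-K_e).
\end{equation}
Sum this over the Poisson sample. The first term gives at most
$2k\varepsilon n+o_{\PP}(n)$. The second is nonnegative and has expectation at most
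$C_\varepsilon n/\Lambda$, by \eqref{moment} and
$|\chi_x-\chi_y|\le C_\varepsilon\|x-y\|/\Lambda$. The third is centered and has variance
$O(n)$. Including the reserve, we obtain $\varepsilon n\le N\le C\varepsilon n$ with
probability tending to one.

Take $\delta=(\varepsilon n)^{-1/m}$, and let $h$ be as in Lemma~\ref{lem-repair}. Let $f$
be $k(n-N_0)p_\delta$ plus the even part of the contribution of the Poisson sample to
$h$. Then $f$ is even, has mass $N$, and satisfies $f\ge c_0N$ with $c_0$ independent of
$\varepsilon$. Moreover,
\[
h-f=h_0+h_1+h_2+h_3,\qquad h_0=k\sum_{N_0<i\le n}(\kappa_\delta(\Theta_i,\cdot)-p_\delta),
\]
where $h_1,h_2,h_3$ are the odd parts of the contributions of the three terms in
\eqref{stubs}.

Given $N_0$, the function $h_0$ is a sum of independent centered terms. The function
$h_1$ is a Poisson sum. It is centered, since $p$ and $\chi_x$ are even functions of the
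direction. Given the configurations, $h_3$ is a sum of independent centered terms, one
for each edge with $\chi_e>0$, and $\E\sum_e\chi_e(1-\chi_e)$ is at most the expected
number of stubs of the Poisson sample. By \eqref{sobolev}, for large $n$,
\begin{equation}\label{h013}
\E\|h_j\|_{-1}^2\le C\varepsilon n\,\delta^{2-m},\qquad j=0,1,3 .
\end{equation}

\smallskip
\emph{The term $h_2$.}
We claim that
\begin{equation}\label{h2}
\|h_2\|_{-1}=o_{\PP}(n^{1-1/m}).
\end{equation}
This is where $\langle x-y\rangle=0$ is needed. Let $z_e$ be the end of $e$ with the
larger value of $\chi$. A minus point $y$ has the direction $-\Phi(y/\Lambda)$, and
reflecting a function changes the sign of its odd part. So $(\Lambda/t)h_2$ is the odd
part of $\sum_U\sigma_U$, where
\[
\sigma_U=\frac\Lambda t\sum_{e=(x,y):\,\chi_x\ne\chi_y}(\chi_x-\chi_y)\,
\kappa_\delta\bigl(\Phi(z_e/\Lambda),\cdot\bigr).
\]

Fix $q$ with $2m/(m+2)<q<q_0$. For large $n$, $\sigma_U$ vanishes outside $U$. For
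$u\in U$, the bound $\kappa_\delta\le Ct$ shows that $|\sigma_U(u)|$ is at most
$C_\varepsilon$ times the total length of the edges with an end within distance
$C_\varepsilon$ of $\Lambda\Phi^{-1}(u)$. The number of these edges is at most $k$ times a
Poisson variable. By \eqref{moment}, H\"older's inequality and stationarity,
\begin{equation}\label{Lq}
\E\int|\sigma_U|^q\dd\omega\le C_\varepsilon .
\end{equation}

Next, let $\psi$ be smooth on $\Sp$. The vector field $Y=(\psi\circ\Phi)\nabla\chi$,
extended by zero, is continuous with compact support, and
\[
\int\psi\,\sigma_U\dd\omega=\frac1t\sum_{e=(x,y)}Y(x/\Lambda)\cdot(x-y)+o_{\PP}(1).
\]
For edges of length at most $s$, this is Taylor's formula. The longer edges contribute at
most a constant multiple of $\langle\|x-y\|\mathbf 1\{\|x-y\|>s\}\rangle$ to either side
in $L^1$, which tends to zero as $s\to\infty$. By the mean ergodic theorem, the right-hand
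side converges in probability to $(\int Y)\cdot\langle x-y\rangle=0$.

The conjugate exponent $q'$ is smaller than $2m/(m-2)$. By the Rellich--Kondrachov theorem,
the test functions in the definition of $\|\cdot\|_{-1}$ therefore have a finite $\eta$-net
$\psi_1,\ldots,\psi_\ell$ in $L^{q'}$, for every $\eta>0$. Then
\[
\|\sigma_U\|_{-1}\le\max_{j\le\ell}\Bigl|\int\psi_j\sigma_U\dd\omega\Bigr|
+\eta\|\sigma_U\|_{L^q}.
\]
Together with \eqref{Lq}, this gives $\|\sigma_U\|_{-1}\stk0$ and proves \eqref{h2}.

\smallskip
\emph{Conclusion.}
We have $\delta^{2-m}=\varepsilon n\delta^2=\varepsilon^{1-2/m}a_n\le\varepsilon^{1/3}a_n$.
Lemma~\ref{lem-repair}, \eqref{T0}, \eqref{h013}, \eqref{h2} and Markov's inequality yield
\[
\limsup_{n\to\infty}\PP\Bigl(D_n^{(k)}/a_n>(1+C\varepsilon)(\beta_k+\varepsilon)I
+C\varepsilon^{1/6}\Bigr)\le C\varepsilon^{1/6}.
\]
Letting $\varepsilon\downarrow0$ and using Lemma~\ref{lem-local}, we obtain
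$D_n^{(k)}/a_n\stk\beta_kI$. This is part (c). \qed

\section{Remarks and open problems}\label{secremarks}

In the first two remarks, $\mu$ is the uniform distribution on a convex body $K=-K$.

\subsection{The critical dimension five}

Theorem~\ref{thm-main} tells us when the mean in Theorem~\ref{thm-clt} may be replaced by
its linear term. With $\sigma^2=\operatorname{Var}\|X_1\|$,
\[
\frac{L_n^{(k)}-kn\,\E\|X_1\|}{\sqrt n}\vertk
\begin{cases}
{\rm N}(0,k^2\sigma^2),&d\le4,\\
{\rm N}(-\beta_kI,k^2\sigma^2),&d=5.
\end{cases}
\]
For $d\ge6$, the left-hand side tends to $-\infty$ in probability.

\subsection{Dependence on the body}

The order of the deficit depends only on the dimension, and $K$ need not be smooth. The
largest interpoint distance behaves differently: its normalization in the ellipsoid
\eqref{ellipsoid} jumps from $n^{4/7}$ to $n^{2/3}$ at $a=1$, see \cite{he}. The constant
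in \eqref{ellconst}, by contrast, tends to the value $k/6$ of the ball as $a\uparrow1$.

For $d\ge3$ and fixed volume, the limits in Theorem~\ref{thm-main} are proportional to
$\int\rho^s\dd\omega$, where $s=1+d(d-3)/(d-1)$. Since $0<s<d$ and
$\int\rho^d\dd\omega=d\operatorname{Vol}K$, H\"older's inequality shows that, among
symmetric convex bodies of given volume, the ball has the strictly largest asymptotic
deficit.

\subsection{Open problems}

For $d\ge3$ we have not determined the fluctuations of $D_n^{(k)}$ around its mean. For
$d=3$, the off-diagonal part of $A_n$ suggests a limit law in the second Wiener chaos,
without normalization, but our error term $o(\log n)$ is too coarse to prove this. We also
do not know the value of $\beta_k$ in any dimension.

For a convex body without a center of symmetry, Theorem~\ref{thm-clt} identifies the
Gaussian fluctuations, but the precise asymptotic behavior of
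$k\sum\varphi(X_i)-L_n^{(k)}$ remains open. The role of the directions should then be
played by $\nabla\varphi(X_i)$. An extension of our argument would require information on
the regularity of $\varphi$.

\end{document}
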